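\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Optimal Learning Rate Schedule\\ under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Fahrbach, Javanmard, Mirrokni, and Worah that identifies the optimal learning rate schedule for online linear regression under distribution shift. The original argument uses the Hamilton--Jacobi--Bellman equation. We take the square root of the error, which makes the shift additive and the best achievable rate of descent monotone in the state. Optimality then follows from the sign of one derivative. The proof covers all measurable schedules, and it shows that the optimizer is unique and is optimal at every time simultaneously. We also treat zero initial error, where the state equation can have several solutions. Finally, we use the same square root to connect the control problem to SGD without stochastic calculus.
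\end{abstract}

\section{Introduction}

How large a step should stochastic gradient descent (SGD) take when its target keeps moving? Large steps follow the target closely but amplify the noise in the data. Small steps average out the noise but fall behind.

\citet{FJMW} answer this question for linear regression. They describe the mean squared error by a scalar ordinary differential equation (ODE) in which the learning rate is a control. Their main theorem, the optimal policy theorem in their Section~3, says that the cumulative error is minimized by a greedy rule: at each moment, choose the rate that makes the derivative of the error smallest. Finding this rate only requires minimizing a quadratic. The substance of the theorem is that a greedy choice never has to be paid for later, and we give a direct reason why.

This note makes two contributions.

\paragraph{Optimal schedule.}
We prove the theorem in three short steps of one-variable calculus (Theorem~\ref{thm:main}), allowing time-varying batch sizes, time-varying shifts, and all measurable schedules. The conclusion is stronger than the original one, since the greedy schedule minimizes the error at each time. We also settle two points that the original statement leaves implicit: the existence of the greedy trajectory, and the meaning of the theorem when the initial error is zero.

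\paragraph{Discrete-time SGD.}
\citet{FJMW} reach their ODE through a stochastic differential equation (SDE). We show that the expected error of SGD can be compared with the ODE directly, with an error term that has no explicit dependence on the dimension, the noise level, or the batch sizes (Proposition~\ref{pro:sgd}). The proof of the main theorem does not use this supplement.

\medskip
After reviewing earlier work and the idea of the proof, we set up the control problem in Section~\ref{sec:form} and solve it in Section~\ref{sec:lin}. Section~\ref{sec:sgd} returns to SGD. Complete proofs are in the appendix, and the main one is Appendix~\ref{app:main}. The regret bounds of \citet{FJMW} for general convex and non-convex losses are separate results that we do not revisit.

\subsection{Related work}

Greedy learning rates are well studied for a fixed distribution. \citet{SZL} derive the greedy rate for a noisy quadratic, and \citet[Theorem~3]{WRLG} show that it is optimal for every horizon in the univariate and spherical cases. \citet{MM} obtain a similar result for the randomized Kaczmarz method. When the error is not governed by a single scalar, greedy rules can be far from optimal \citep{RS,WRLG}. For recent work on optimal schedules in such a setting, see \citet{BM}.

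For a moving target, \citet{WVN} separate optimization error from drift by the triangle inequality in $L^2$, and \citet{CDH} analyze tracking under mean square bounds on the drift. Section~\ref{sec:sgd} borrows both devices, together with the classical mean square recursion for least squares with Gaussian inputs (see, e.g., \citealp{FW}).

\paragraph{Connections to optimal control.}
\citet{LTE} pose the choice of learning rate as a control problem and solve it for a fixed quadratic with the Hamilton--Jacobi--Bellman (HJB) equation. The only earlier proof that we know of the theorem with shift, in \citet[Appendix~A.3]{FJMW}, follows this route. It introduces the value function, treats it as differentiable, and uses the positivity of its derivative in the state. That positivity is the crux, and it is justified there informally.

Scalar control problems can also be approached through Chaplygin's comparison theorem for differential inequalities; see \citet{Walter} for such theorems and \citet{DV} for an application to control. Our proof belongs to this tradition, and its comparison step is the familiar argument behind Peano's uniqueness theorem for a nonincreasing right-hand side. What we add is the observation that a square root puts the present problem in that monotone form. This saves work in three ways: $(i)$ Unlike the HJB argument, it needs no value function, partial differential equation, or verification theorem. $(ii)$ Unlike the usual comparison argument for the original ODE, it needs no Lipschitz estimate or Gr\"onwall inequality to prove optimality. $(iii)$ It still works at zero error, where the original ODE is not Lipschitz.

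\subsection{Overview of techniques}

Let $r$ be the square root of the error and let $g$ be the speed of the target. Every schedule satisfies $r'\ge g-h(r)$, where $h(r)$ is the fastest descent that any learning rate can produce from $r$. The greedy trajectory $\rho$ satisfies $\rho'=g-h(\rho)$. The function $h$ is a product of two nonnegative nondecreasing factors, so it is nondecreasing. Hence
\[
(r-\rho)'\ \ge\ h(\rho)-h(r)\ \ge\ 0\qquad\text{whenever } r<\rho,
\]
and $r$ can never fall below $\rho$.

\section{Problem formulation: Controlling dynamic regret}
\label{sec:form}

At step $t=0,1,\dots$ the learner receives $B_t$ fresh independent samples $(x,y)$ with $y=\langle x,\theta_t^*\rangle+\xi$, where $x\sim\mathsf{N}(0,I_d)$ and $\xi\sim\mathsf{N}(0,\sigma^2)$ are independent. It takes an SGD step on the loss $\frac12(y-\langle x,\theta\rangle)^2$:
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\frac{\eta_t}{B_t}\sum_{k=1}^{B_t}\big(\langle x_{t,k},\theta_t\rangle-y_{t,k}\big)x_{t,k}\,.
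\end{equation}
The expected regret of step $t$ is $\frac12\E\|\theta_t-\theta_t^*\|^2$.

Let $\eps$ be the largest permitted step size. \citet{FJMW} pass to the time $\tau=\eps t$ and write $\eta_t=\eps\zeta(\tau)$, $B_t=\eps\nu(\tau)$, and $\theta_t^*=Y(\tau)$. With $g(\tau):=\|Y'(\tau)\|$, their upper envelope for the mean squared error obeys
\begin{equation}\label{eq:ode}
v'=\Big((d+1)\frac{\zeta^2}{\nu}-2\zeta\Big)v+\frac{\zeta^2}{\nu}\sigma^2d+2g\sqrt v\,,\qquad v(0)=v_0\,.
\end{equation}
Our $v(\tau)$ is their $\tilde v_\tau$. We assume only that $\nu:[0,T]\to(0,\infty)$ is measurable and that $g:[0,T]\to[0,\infty)$ is integrable.

\begin{definition}[Control problem]
A pair $(\zeta,v)$ is \emph{admissible} if $\zeta:[0,T]\to[0,1]$ is measurable, $v:[0,T]\to[0,\infty)$ is absolutely continuous, $v(0)=v_0$, and the ODE~\eqref{eq:ode} holds almost everywhere (a.e.). The problem is to minimize the \emph{cost} $\int_0^Tv(\tau)\de\tau$ over admissible pairs.
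\end{definition}

\section{Optimal schedule for linear regression}
\label{sec:lin}

The policy of \citet{FJMW} is
\begin{equation}\label{eq:policy}
\pi(\tau,v):=\min\Big\{1,\ \frac{\nu(\tau)\,v}{(d+1)v+\sigma^2d}\Big\}\,,
\end{equation}
where we set $\pi(\tau,0)=0$ also when $\sigma=0$. We call an admissible pair \emph{greedy} if $\zeta(\tau)=\pi(\tau,v(\tau))$ for all $\tau$. We first state their theorem, in strengthened form, for $v_0>0$. Section~\ref{sec:zero} covers $v_0=0$.

\begin{thm}\label{thm:main}
Let $v_0>0$ and let $(\zeta^*,v^*)$ be a greedy pair. Every admissible pair $(\zeta,v)$ satisfies
\[
v(\tau)\ge v^*(\tau)\qquad\text{for all }\tau\in[0,T].
\]
In particular, $(\zeta^*,v^*)$ minimizes the cost. Every minimizer has $v=v^*$ and $\zeta=\zeta^*$ a.e.
\end{thm}

The proof, in Appendix~\ref{app:main}, uses the following two functions of $r>0$:
\begin{equation}\label{eq:h}
c(\tau,r):=\frac{d+1+\sigma^2d/r^2}{\nu(\tau)}\,,\qquad
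h(\tau,r):=r\cdot\max_{0\le z\le1}\Big(z-\frac{c(\tau,r)}{2}z^2\Big)\,.
\end{equation}
We put $h(\tau,r)=0$ for $r\le0$. The next lemma, proved in Appendix~\ref{app:exist}, shows that a greedy pair always exists.

\begin{lemma}\label{lem:exist}
The function $h$ is $\frac32$-Lipschitz in $r$. For every $v_0\ge0$, the equation
\begin{equation}\label{eq:rho}
\rho'=g-h(\tau,\rho)\,,\qquad\rho(0)=\sqrt{v_0}\,,
\end{equation}
has a unique absolutely continuous solution on $[0,T]$. It satisfies
\begin{equation}\label{eq:bounds}
e^{-\tau}L(\tau)\le\rho(\tau)\le L(\tau)\,,\qquad L(\tau):=\sqrt{v_0}+\int_0^\tau g(s)\de s\,,
\end{equation}
and $v^*=\rho^2$, $\zeta^*=\pi(\tau,\rho^2)$ is a greedy pair.
\end{lemma}

\begin{remark}
By~\eqref{eq:rho}, the schedule depends neither on the horizon nor on future shifts. Since it is optimal at each time, it also minimizes the final error and any discounted cumulative error.
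\end{remark}

\begin{remark}
More shift calls for a higher learning rate. If $\hat\rho$ solves~\eqref{eq:rho} with $\hat g\ge g$ in place of $g$, then $\hat\rho'\ge g-h(\tau,\hat\rho)$. Step~2 of Appendix~\ref{app:main} gives $\hat\rho\ge\rho$, and $\pi$ is nondecreasing in $v$.
\end{remark}

\subsection{Case study: Zero initial error}
\label{sec:zero}

When $v_0=0$, a schedule need not determine its trajectory. For $\zeta\equiv0$, both $v\equiv0$ and $v(\tau)=(\int_0^\tau g)^2$ solve~\eqref{eq:ode}, although the first solution ignores the motion of the target. Call an admissible pair \emph{responsive} if $v(\tau)>0$ whenever $\int_0^\tau g>0$. One may minimize over all admissible pairs or only over responsive ones, and the policy~\eqref{eq:policy} is optimal under both readings.

\begin{coro}\label{cor:zero}
Let $v_0=0$.
\begin{itemize}
\item[(i)] The pair $(0,0)$ is greedy, and it minimizes $v(\tau)$ for every $\tau$ among admissible pairs.
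\item[(ii)] The greedy pair of Lemma~\ref{lem:exist} is responsive, and it minimizes $v(\tau)$ for every $\tau$ among responsive pairs.
\end{itemize}
If $\sigma>0$, then in each class the minimizer of the cost is unique, up to changing $\zeta$ on a null set.
\end{coro}

The proof is in Appendix~\ref{app:zero}. The distinction matters in computation. An Euler scheme for the greedy form of~\eqref{eq:ode} that starts at $v=0$, as Algorithm~1 of \citet{FJMW} does as printed, stays at zero forever. An Euler scheme for~\eqref{eq:rho} leaves zero at the first step with positive shift.

\section{Discrete-time SGD}
\label{sec:sgd}

We now compare $\rho$ with the iteration~\eqref{eq:sgd}. Fix $\eps\in(0,1]$, initial points $\theta_0,\theta_0^*$, and batch sizes $B_t$ and budgets $\gamma_t\ge0$ for $0\le t<N$. An \emph{adversary} chooses $\theta_{t+1}^*$ as a function of the data from steps $0,\dots,t$, subject to
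\[
\E\|\theta_{t+1}^*-\theta_t^*\|^2\le\gamma_t^2\,.
\]
This includes every fixed sequence with $\|\theta_{t+1}^*-\theta_t^*\|\le\gamma_t$.

Set $T=\eps N$ and $v_0=\|\theta_0-\theta_0^*\|^2$, and let $\nu=B_t/\eps$ and $g=\gamma_t/\eps$ on $[\eps t,\eps(t+1))$. Take $\rho$ and $\zeta^*$ from Lemma~\ref{lem:exist}, and define
\[
R_t:=\big(\E\|\theta_t-\theta_t^*\|^2\big)^{1/2},\qquad
L:=L(T)=\sqrt{v_0}+\sum_{t<N}\gamma_t\,,\qquad
\delta:=\tfrac32\,\eps\,(T+1)L\,.
\]

\begin{propo}\label{pro:sgd}
The following bounds hold.
\begin{itemize}
\item[(i)] If $\eta_t=\eps\zeta^*(\eps t)$, then against every adversary $R_t\le\rho(\eps t)+\delta$ for all $t\le N$.
\item[(ii)] For every deterministic schedule $\eta_t\in[0,\eps]$, some adversary forces $R_t\ge\rho(\eps t)-\delta$ for all $t\le N$.
\end{itemize}
\end{propo}

The proof is in Appendix~\ref{app:sgd}. Thus the greedy schedule is within $2\delta$ of the minimax root mean square error over deterministic schedules. The proposition concerns expected error, which is all that expected regret requires, and it does not assert a pathwise approximation by an SDE. Part~(ii) uses an adaptive adversary with mean square budgets, so it does not claim optimality against fixed sequences of targets.

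\section*{Conclusion}

The greedy learning rate is optimal because, in the root mean square variable, the shift affects all schedules equally and a smaller error never permits faster descent. This replaces dynamic programming by a sign check, and it also links the control problem directly to SGD. The argument needs a scalar state. A natural next question is how much the greedy rule loses under shift when the covariates are only approximately isotropic.

\begin{thebibliography}{99}

\bibitem[Bordelon and Mori(2026)]{BM}
B.~Bordelon and F.~Mori.
Theory of optimal learning rate schedules and scaling laws for a random feature model.
arXiv:2602.04774, 2026.

\bibitem[Cutler et~al.(2021)]{CDH}
J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui.
Stochastic optimization under distributional drift.
arXiv:2108.07356, 2021.

\bibitem[Dmitruk and Vdovina(2020)]{DV}
A.~V. Dmitruk and A.~K. Vdovina.
Study of a one-dimensional optimal control problem with a purely state-dependent cost.
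\emph{Differential Equations and Dynamical Systems}, 2020.

\bibitem[Fahrbach et~al.(2023)]{FJMW}
M.~Fahrbach, A.~Javanmard, V.~Mirrokni, and P.~Worah.
Learning rate schedules in the presence of distribution shift.
In \emph{ICML}, 2023. arXiv:2303.15634.

\bibitem[Feuer and Weinstein(1985)]{FW}
A.~Feuer and E.~Weinstein.
Convergence analysis of LMS filters with uncorrelated Gaussian data.
\emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 33(1), 1985.

\bibitem[Li et~al.(2017)]{LTE}
Q.~Li, C.~Tai, and W.~E.
Stochastic modified equations and adaptive stochastic gradient algorithms.
In \emph{ICML}, 2017. arXiv:1511.06251.

\bibitem[Marshall and Mickelin(2022)]{MM}
N.~F. Marshall and O.~Mickelin.
An optimal scheduled learning rate for a randomized Kaczmarz algorithm.
arXiv:2202.12224, 2022.

\bibitem[Rattray and Saad(1997)]{RS}
M.~Rattray and D.~Saad.
Globally optimal on-line learning rules for multi-layer neural networks.
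\emph{Journal of Physics A}, 30(22):L771--L776, 1997.

\bibitem[Schaul et~al.(2013)]{SZL}
T.~Schaul, S.~Zhang, and Y.~LeCun.
No more pesky learning rates.
In \emph{ICML}, 2013. arXiv:1206.1106.

\bibitem[Walter(1970)]{Walter}
W.~Walter.
\emph{Differential and Integral Inequalities}.
Springer, 1970.

\bibitem[Wilson et~al.(2016)]{WVN}
C.~Wilson, V.~Veeravalli, and A.~Nedi\'c.
Adaptive sequential stochastic optimization.
arXiv:1610.01970, 2016.

\bibitem[Wu et~al.(2018)]{WRLG}
Y.~Wu, M.~Ren, R.~Liao, and R.~Grosse.
Understanding short-horizon bias in stochastic meta-optimization.
In \emph{ICLR}, 2018. arXiv:1803.02021.

\end{thebibliography}

\appendix

\section{Proofs for the optimal schedule}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Step 1: Take the square root.}
An admissible pair has $v'\ge-2v$, so $e^{2\tau}v(\tau)\ge v_0>0$ and $r:=\sqrt v$ is positive and absolutely continuous. Dividing~\eqref{eq:ode} by $2r$ gives, a.e.,
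\begin{equation}\label{eq:key}
r'\ =\ g-r\Big(\zeta-\frac{c(\tau,r)}{2}\zeta^2\Big)\ \ge\ g-h(\tau,r)\,.
\end{equation}
The strictly concave quadratic in~\eqref{eq:h} has the unique maximizer $\min\{1,1/c\}=\pi(\tau,r^2)$. So equality holds in~\eqref{eq:key} exactly when $\zeta=\pi(\tau,v)$. In particular, $\rho:=\sqrt{v^*}$ satisfies $\rho'=g-h(\tau,\rho)$.

\paragraph{Step 2: Compare.}
The maximum in~\eqref{eq:h} is nonnegative, as $z=0$ is allowed. It is nondecreasing in $r$, as $c$ is nonincreasing in $r$. Hence $h$ is nondecreasing in $r$.

Suppose that $r(\tau_1)<\rho(\tau_1)$. Since $r(0)=\rho(0)$, there is a last time $\tau_0<\tau_1$ at which $r=\rho$. On $(\tau_0,\tau_1]$ we have $r<\rho$, and therefore
\[
(r-\rho)'\ \ge\ h(\tau,\rho)-h(\tau,r)\ \ge\ 0\quad\text{a.e.}
\]
This gives $r(\tau_1)\ge\rho(\tau_1)$, a contradiction. Thus $v\ge v^*$ on $[0,T]$.

\paragraph{Step 3: Identify the minimizers.}
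If the two costs are equal, then $v=v^*$ by continuity. Equality then holds a.e.\ in~\eqref{eq:key}, so $\zeta=\pi(\tau,v^*)=\zeta^*$ a.e. \qed

\subsection{Proof of Lemma~\ref{lem:exist}}
\label{app:exist}

The maximum in~\eqref{eq:h} is $1-c/2$ for $c\le1$ and $1/(2c)$ for $c\ge1$. This is a $C^1$ function of $c$ with derivative $-z^2/2$, where $z=\min\{1,1/c\}$. Since $0\le-r\,\partial_rc\le2c$ and $cz\le1$, for $r>0$ we have
\[
0\le\partial_rh=\Big(z-\frac c2z^2\Big)-\frac{z^2}{2}\,r\,\partial_rc\le z+\frac c2z^2\le\frac32\,.
\]
Also $0\le h\le r$ for $r>0$, so $h$ is continuous at $r=0$ and is $\frac32$-Lipschitz on $\reals$. Consequently, the Picard map
\[
\rho\ \longmapsto\ \Big(\tau\mapsto\sqrt{v_0}+\int_0^\tau\big(g(s)-h(s,\rho(s))\big)\de s\Big)
\]
is a contraction with factor $\frac12$ on $C[0,T]$ with the norm $\sup_\tau e^{-3\tau}|\rho(\tau)|$. Its fixed point is the unique solution of~\eqref{eq:rho}.

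This solution cannot become negative, because $\rho'=g\ge0$ a.e.\ on the set where $\rho<0$. Hence $g-\rho\le\rho'\le g$. Integrating $(e^\tau\rho)'\ge g$ and $\rho'\le g$ gives~\eqref{eq:bounds}. Finally, the pair $(\pi(\tau,\rho^2),\rho^2)$ satisfies~\eqref{eq:ode} a.e. Where $\rho>0$, this is~\eqref{eq:rho} multiplied by $2\rho$. Where $\rho=0$, both sides of~\eqref{eq:ode} vanish. \qed

\subsection{Proof of Corollary~\ref{cor:zero}}
\label{app:zero}

Part~(i) holds because $(0,0)$ solves~\eqref{eq:ode}, $\pi(\tau,0)=0$, and admissible trajectories are nonnegative.

For~(ii), the bounds~\eqref{eq:bounds} show that $\rho(\tau)>0$ if and only if $\int_0^\tau g>0$. So the greedy pair is responsive, and every responsive pair has $r=\sqrt v>0$ wherever $\rho>0$. Now repeat Step~2. On $(\tau_0,\tau_1]$ we have $\rho>r\ge0$, hence $r>0$. Thus $r$ is locally absolutely continuous on this interval and satisfies~\eqref{eq:key}. As before, $r-\rho$ is nondecreasing there, and continuity at $\tau_0$ gives the same contradiction.

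In either class, every minimizer of the cost has the stated trajectory, by continuity. Where that trajectory is positive, Step~3 determines $\zeta$. On the initial interval where it vanishes, \eqref{eq:ode} reads $0=\zeta^2\sigma^2d/\nu$, which forces $\zeta=0$ a.e.\ if $\sigma>0$. \qed

\section{Proof for discrete-time SGD}

\subsection{Proof of Proposition~\ref{pro:sgd}}
\label{app:sgd}

Write $\rho_t=\rho(\eps t)$, $h_t=h(\eps t,\cdot)$, and $u_+=\max\{u,0\}$.

\paragraph{One step of SGD.}
Condition on the past and let $w=\theta_t-\theta_t^*$. A sample gradient $(\langle x,w\rangle-\xi)x$ has mean $w$. Its expected squared norm is $(d+2)\|w\|^2+\sigma^2d$, by rotation invariance and $\E[x_1^2\|x\|^2]=d+2$. Averaging over the batch and then over the past gives $\E\|\theta_{t+1}-\theta_t^*\|^2=M_t(R_t)^2$, where
\[
M_t(r):=\Big((1-\eta_t)^2r^2+\frac{\eta_t^2}{B_t}\big((d+1)r^2+\sigma^2d\big)\Big)^{1/2}
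\]
is nondecreasing in $r\ge0$. The triangle inequality in $L^2$ yields
\begin{equation}\label{eq:step}
R_{t+1}\le M_t(R_t)+\gamma_t\,.
\end{equation}
The adversary attains equality with $\theta_{t+1}^*=\theta_t^*-\gamma_t(\theta_{t+1}-\theta_t^*)/M_t(R_t)$, or with any fixed shift of length $\gamma_t$ if $M_t(R_t)=0$.

Let $\eta_t=\eps z$. For $r>0$, put $q=z-c(\eps t,r)z^2/2$, so that $M_t(r)=r\sqrt{1-2\eps q+\eps^2z^2}$. If $q\le0$, then $M_t(r)\ge r$. Otherwise $0<q\le z$, and $M_t(r)\ge r(1-\eps q)$. Together with $\sqrt{1+u}\le1+u/2$, this gives
\begin{align}
M_t(r)&\ge r-\eps h_t(r)&&\text{for every }z\in[0,1],\label{eq:Mlow}\\
M_t(r)&\le r-\eps h_t(r)+\tfrac12\eps^2r&&\text{for }z=\pi(\eps t,r^2).\label{eq:Mup}
\end{align}
Both bounds also hold at $r=0$, where $\pi=0$.

\paragraph{One step of the ODE.}
On $[\eps t,\eps(t+1))$ we have $\rho'=\gamma_t/\eps-h_t(\rho)$ and $0\le h_t(\rho)\le\rho\le L$. Hence $-\eps L\le\rho(\tau)-\rho_t\le\gamma_t$ on this interval. Since $h_t$ is nondecreasing and $\frac32$-Lipschitz, integration gives
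\begin{equation}\label{eq:euler}
-\tfrac32\eps\gamma_t\ \le\ \rho_{t+1}-\big(\rho_t-\eps h_t(\rho_t)+\gamma_t\big)\ \le\ \tfrac32\eps^2L\,.
\end{equation}

\paragraph{Upper bound.}
The policy~\eqref{eq:policy} ensures $\eta_t(d+1)/B_t\le1$. The coefficient of $r^2$ in $M_t(r)^2$ is then at most $(1-\eta_t)^2+\eta_t\le1$, so $M_t$ is $1$-Lipschitz and $M_t(R_t)\le M_t(\rho_t)+(R_t-\rho_t)_+$. Combining this with~\eqref{eq:step}, with~\eqref{eq:Mup} at $r=\rho_t$, and with~\eqref{eq:euler}, we obtain
\[
R_{t+1}-\rho_{t+1}\le(R_t-\rho_t)_++\tfrac12\eps^2L+\tfrac32\eps\gamma_t\,.
\]
Since $R_0=\rho_0$, induction gives $R_t-\rho_t\le\frac12\eps TL+\frac32\eps L\le\delta$.

\paragraph{Lower bound.}
Let the adversary attain equality in~\eqref{eq:step} at every step, and put $m=\min\{R_t,\rho_t\}$. By~\eqref{eq:Mlow} and the monotonicity of $M_t$ and $h_t$,
\[
R_{t+1}\ge M_t(m)+\gamma_t\ge m-\eps h_t(\rho_t)+\gamma_t\,.
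\]
With~\eqref{eq:euler}, this gives $\rho_{t+1}-R_{t+1}\le(\rho_t-R_t)_++\frac32\eps^2L$. By induction, $\rho_t-R_t\le\frac32\eps TL\le\delta$. \qed

\end{document}
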